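# Count-min of Any Shape: Optimal Tail Error from Logarithmic Depth and 3-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Rafiei argued that a Count-min sketch with a suitable estimator can be as accurate as a Fast-AGMS sketch (Count-sketch). The best known tail bound for Fast-AGMS is due to Minton and Price. It discounts the $w$ largest frequencies, where $w$ is the sketch width, and it uses fully random hashing or a pseudorandom generator.

We give a new estimator for the unchanged Count-min sketch that improves on both points. Consider an integer frequency vector on a domain of size $n$, with Euclidean norm at most $2^n$. Suppose the hash functions are 3-wise independent and the depth $d$ is at least a large constant times $t+\ln n$. With probability $1-e^{-t}$, a multiplicity query is answered with error
$$O\Big(\sqrt{t/(dw)}\;\tau_k\Big),\qquad k=\Theta\Big(\frac{dw}{t+\ln n}\Big)\ge w,$$
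where $\tau_k$ is the Euclidean norm of all but the $k$ largest frequencies. Above the depth threshold, this bound depends on the sketch only through its number of counters. For $t=\Theta(\log n)$ and $k\le n^{0.99}$, no linear sketch of real vectors allows a larger order of $k$. Pairwise independence does not suffice for any estimator. With 4-wise independence we obtain a corresponding bound for self-join sizes. The cost is slow decoding: the estimator solves $(ne^t)^{O(1)}$ convex programs before it answers queries.

## 1 Introduction

A data stream sketch is configured before the stream arrives, and it is often the only record that remains afterwards. It is therefore useful to know how much can be learned from a sketch that has already been built. We study this question for Count-min [7], which hashes each element to one of $w$ counters in each of $d$ rows.

Let $f_x$ be the frequency of element $x\in[n]$. A *multiplicity query* asks for one frequency $f_q$. The *self-join size* is $F_2=\|f\|_2^2$. In skewed data a few elements account for most of $F_2$, so errors are best measured by the *tail norm* $\tau_k(f)$. This is the Euclidean norm of $f$ after its $k$ entries of largest magnitude are removed. We write $m=dw$ for the number of counters.

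Deng and Rafiei [8] introduced the count-mean-min (CMM) estimators for Count-min, whose row estimates have essentially the same mean and variance as those of Fast-AGMS [6]. Their Theorem 1 asserts that the analysis of Fast-AGMS therefore carries over. That analysis gives error $O(\tau_{\Theta(w)}(f)/\sqrt w)$ for all queries at logarithmic depth. Their Theorem 2 gives self-join error $O(\sqrt{t/m}\,F_2)$ with failure probability $e^{-t}$.

The benchmark has since moved. Minton and Price [20] showed that, with fully random hash functions, the Fast-AGMS error is
$$O\big(\sqrt{t/m}\;\tau_w(f)\big)\quad\text{with probability }1-e^{-t},\tag{1}$$
for $t$ up to a constant fraction of $d$. Kacham, Pagh, Thorup and Woodruff [14] replaced full randomness by a pseudorandom generator. In all of these bounds, the number of discounted elements is determined by the width, however many rows there are.

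### 1.1 Our Contributions

Our upper bounds assume that $f$ is an integer vector with $\|f\|_2\le2^n$, and that $t+\ln n\le cd$ for a small absolute constant $c$. Negative frequencies are allowed. Put
$$k_t=\Big\lfloor\frac{c\,m}{t+\ln n}\Big\rfloor\ \ge\ w .$$

First, for Count-min with 3-wise independent hash functions, we answer multiplicity queries with error
$$O\big(\sqrt{t/m}\;\tau_{k_t}(f)\big)\quad\text{with probability }1-e^{-t}\tag{2}$$
(Theorem 1). The estimator takes $t$ as a parameter. With 4-wise independence, a single estimate serves all admissible $t$.

At depth $\Theta(\log n)$, this gives (1) from constant independence. At greater depths, (2) is stronger than (1). For example, a stream with at most $k_t$ distinct elements is answered exactly, even if every counter holds many of them. The bound (2) also holds for Fast-AGMS with its usual pairwise independent hash functions.

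Second, we give three complementary limits (Section 3.4).

- For Count-min, 3-wise independence cannot be lowered to pairwise independence, whatever the estimator.
- The usual median and minimum estimators cannot discount more than $O(w\log d)$ elements.
- No linear sketch of real vectors can improve the order of $k_t$ when $t=\Theta(\log n)$, within the range $k\le n^{0.99}$.

Third, with 4-wise independence we estimate the self-join size with error $O(\sqrt{t/m}\,\|f\|_2\,\tau_{k_t}(f))$ (Theorem 2). Up to a constant, this multiplies the error bound of [8] by $\tau_{k_t}(f)/\|f\|_2\le1$.

The sketch and its update procedure are unchanged. Our estimators examine the whole domain and solve many convex programs, and the constants are large. The results describe the accuracy that the sketch supports, and we make no claim of practical speed.

### 1.2 Paper Outline

Section 2 fixes notation and two basic tools. Section 3 treats multiplicity queries and the lower bounds. Section 4 treats self-join sizes. Section 5 discusses related work and the origins of our techniques, and Section 6 lists open problems.

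## 2 Preliminaries

Throughout, $n,w\ge2$, and $f$ is fixed before the hash functions are drawn. For $S\subseteq[n]$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The space of vectors supported on $S$ is $\mathbb R^S$. For $k\ge n$ we have $\tau_k(f)=0$.

### 2.1 Count-min Sketches

**Sketch construction.** The rows use independent hash functions $h_1,\dots,h_d:[n]\to[w]$ and store
$$CM[i,j]=\sum_{x:\,h_i(x)=j}f_x .$$
A hash function is $r$-wise independent if its values at any $r$ distinct elements are independent and uniform. The sketch is linear, so an estimator can compute the sketch of $f-z$ for any vector $z$ that it chooses.

**Folded rows.** Subtracting counters in pairs is a familiar way to introduce signs. The following version also covers odd widths. Partition $[w]$ into *cells* of size two or three. Label the counters of each cell with the square roots or cube roots of unity, respectively. For a row with hash function $h$, let $b(x)$ be the cell of $h(x)$ and let $s(x)$ be the label of $h(x)$. For $v\in\mathbb R^n$ define
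$$(Av)_b=\sum_{x:\,b(x)=b}s(x)v_x,\qquad Z_q(v)=\overline{s(q)}\,(Av)_{b(q)} .$$
Both can be computed from that row of the sketch of $v$. We write $A_i$ for the map of row $i$.

### 2.2 Fast-AGMS Sketches

A Fast-AGMS row stores $Av$ directly. Here $b:[n]\to[w]$ and $s:[n]\to\{\pm1\}$ are pairwise independent hash functions, drawn independently of each other.

**Lemma 1.** *For a folded Count-min row with 3-wise independent hashing, and for a Fast-AGMS row, every fixed $v\in\mathbb R^n$ and $q\in[n]$ satisfy*
$$E\,Z_q(v)=v_q,\qquad E\,|Z_q(v)-v_q|^2\le 3\|v\|_2^2/w .$$

*Proof.* We have $Z_q(v)-v_q=\sum_{x\ne q}v_x\xi_x$, where $\xi_x=\overline{s(q)}s(x)\mathbf 1[b(x)=b(q)]$.

For Count-min, condition on $h(q)$. The $\xi_x$ are then pairwise independent. They have mean zero because the labels of a cell sum to zero, and $E|\xi_x|^2\le3/w$.

For Fast-AGMS, pairwise independence of the signs gives $E\xi_x=0$ and $E\xi_x\xi_y=0$ for $x\ne y$. Also $E\xi_x^2=1/w$. □

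We give complex vectors the real inner product $\operatorname{Re}\sum_b\overline{\gamma_b}\gamma'_b$. The adjoint of $A$ is then $(A^*\gamma)_q=\operatorname{Re}(\overline{s(q)}\gamma_{b(q)})$. Thus $(A^*Av)_q=\operatorname{Re}Z_q(v)$, and $E\,A^*A$ is the identity.

For a set $I$ of rows, define the seminorm
$$\|v\|_I=\Big(\frac1{|I|}\sum_{i\in I}\|A_iv\|_2^2\Big)^{1/2}.$$
Then $E\|v\|_I^2=\|v\|_2^2$. Since the columns of each $A_i$ have unit norm, $\|v\|_I\le\|v\|_1$ always holds.

### 2.3 Medians of Means

Given $D$ numbers and an integer $1\le T\le D$, their *median of $T$ means* is the median of the averages of $T$ disjoint groups of size $\lfloor D/T\rfloor$. The following facts are standard [2].

**Lemma 2.** *(a) If each of $T$ independent variables lies outside a given interval with probability at most $\pi$, their median does so with probability at most $(4\pi)^{T/2}$.*

*(b) Given $D$ independent variables of mean $\mu$ and variance at most $\nu^2$, their median of $T$ means is within $8\nu\sqrt{T/D}$ of $\mu$ with probability at least $1-e^{-T}$.*

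*Proof.* In (a), at least half of the variables must lie outside the interval. Take a union bound over at most $2^T$ subsets. In (b), each average has variance at most $2T\nu^2/D$, so Chebyshev's inequality lets us apply (a) with $\pi=1/32$. □

## 3 Tail Estimates for Multiplicity Queries using Count-min Sketches

### 3.1 Basic Idea

Suppose half of the rows yield a *pilot* $z$ with $\|f-z\|_2=O(\tau_k(f))$. The other half can then estimate $f_q-z_q$ by a median of means, which needs only the variance bound of Lemma 1.

The main task is to find a pilot from $O((1+k/w)\log n)$ rows. When $k$ is much larger than $w$, the frequent elements are not isolated in their counters. Their frequencies may also span many scales, and we cannot afford $\log n$ new rows for each scale.

We first solve a program with a penalty that is slightly more convex than the $\ell_1$ norm. It returns a list of $O(k)$ elements. The list may miss frequent elements, but the extra convexity limits how many. In units of $\tau_k(f)/\sqrt k$, only $O(k/\sqrt\theta)$ missed elements have magnitude above $\theta$.

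We then find the missed elements by lowering a threshold from $\theta$ to $\theta^{7/8}$ in each round. A round needs only $O(1+\log n/\log\theta)$ repetitions, and these numbers sum to $O(\log n)$.

### 3.2 Our Estimation Algorithm

**Parameters.** The pilot has two inputs, an integer $1\le k\le n$ and a confidence parameter $\ell\ge\ln n$. Set
$$g=1+6k/w,\qquad K=650,\qquad p=\lceil2\cdot10^7g\rceil,$$
$$\theta_j=\exp\big(2(8/7)^j\big),\qquad R_j=26\sqrt k\,\theta_j^{3/4}.$$
Let $J$ be the least $j\ge0$ with $\theta_j\ge(Kk)^2$, and set
$$\lambda=\big\lceil \ell+\ln\big((2n+15)(2J+4)\big)\big\rceil,\qquad T_j=\lceil16\lambda/\ln\theta_j\rceil .$$
Then $J=O(\log\log(Kn))$, $\lambda=O(\ell)$ and $e^\lambda\ge6n$.

**Blocks and banks.** A *block* consists of $p$ rows, and a *bank* consists of $4\lambda$ blocks. We reserve two banks, and $T_j$ further blocks for each $j=1,\dots,J$, all disjoint. Since $\sum_jT_j\le56\lambda+J$, this uses $O(g\ell)$ rows.

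A vector $z$ is *$R$-consistent* with a bank if $\|f-z\|_I\le8R$ for at least $3\lambda$ of its blocks $I$. The sketch determines the set of such vectors. This set is a union of at most $16^\lambda$ closed convex sets.

**One run.** A run receives a guess $\varepsilon$ for $\tau_k(f)$. It rescales the counters so that the guess becomes $\sqrt k$, performs the two steps below, and undoes the scaling. If a required vector does not exist, it returns zero. Every choice follows a fixed rule that uses only rows already read.

1. *List.* Let $\rho(y)=2|y|+2-2\sqrt{1+|y|}$. Among the vectors that are $\sqrt{2k}$-consistent with the first bank, find a minimizer $\tilde z$ of $\sum_x\rho(z_x)$. Set $L=\{x:|\tilde z_x|>1\}$.

2. *Refine.* Set $U_J=L$. For $j=J,\dots,0$, do the following.
   - Choose $z^j\in\mathbb R^{U_j}$ that is $R_j$-consistent with the second bank. If $j=0$, return $z^0$.
   - For every $x$, average $\operatorname{Re}Z_x(f-z^j)$ within each of the $T_j$ blocks reserved for $j$. Let $e_x$ be $z^j_x$ plus the median of these averages.
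   - Set $U_{j-1}=L\cup\{x:|e_x|>\theta_{j-1}/2\}$.

**Choosing the pilot.** On the same rows, perform one run for each guess $\varepsilon_i=2^{n-i}$, $0\le i\le2n+14$. Call the outputs $z^{(i)}$. The pilot is $z^{(i')}$ for the largest $i'$ such that
$$\|z^{(i')}-z^{(i)}\|_2\le6000\,\varepsilon_i\quad\text{for all }i\le i'.$$
If the frequencies are integers, round each entry of the pilot to a nearest integer.

**Answering a query.** Given $t$, compute a pilot $z$ from the first $\lfloor d/2\rfloor$ rows, with $k=\min\{k_t,n\}$ and $\ell=t+2+\ln n$. The estimate $\hat f_q$ is $z_q$ plus the median of $t+2$ means of the values $\operatorname{Re}Z_q(f-z)$ in the remaining rows.

### 3.3 Analyses of Our Algorithm

Lemmas 3–8 apply to both sketches of Lemma 1. We begin with vectors on a fixed support.

**Lemma 3.** *Fix $V\subseteq[n]$ and a set $I$ of $D$ rows, and let $\Gamma=1+3|V|/w$. With probability at least $1-ne^{-D/(8\Gamma)}$, every $v\in\mathbb R^V$ satisfies $\|v\|_2\le\sqrt2\,\|v\|_I$.*

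*Proof.* We use the method of Ahlswede and Winter [1]. Let $G_i$ be the $V\times V$ submatrix of $A_i^*A_i$. It is positive semidefinite and has mean $\mathrm{Id}$. Lemma 1 gives $E\|G_iv\|_2^2\le\Gamma\|v\|_2^2$, that is, $EG_i^2\preceq\Gamma\,\mathrm{Id}$.

Put $\eta=1/(2\Gamma)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$Ee^{-\eta G_i}\preceq(1-3\eta/4)\,\mathrm{Id}.$$
Applying the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ once per row gives
$$E\operatorname{tr}\exp\Big(-\eta\sum_iG_i\Big)\le ne^{-3\eta D/4}.$$
By Markov's inequality, $\sum_iG_i$ has an eigenvalue below $D/2$ with probability at most $ne^{-\eta D/4}$. □

The next lemma is the central step. We construct a vector in the row space of the sketch that is close to a prescribed vector on $S$ and small elsewhere. Each row contributes a bounded correction. As a result, second moments suffice for an exponentially small failure probability.

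**Lemma 4.** *Fix $S\subseteq[n]$ with $|S|\le2k$, a vector $\sigma\in\mathbb R^S$ with $\|\sigma\|_\infty\le2$, and a set $I$ of $D$ rows. Let $\beta=D/(600g)$. With probability at least $1-6ne^{-\beta/8}$, every $v\in\mathbb R^n$ satisfies*
$$|\langle\sigma,v\rangle|\le\tfrac12\|v_{S^c}\|_1+14\sqrt k\,\|v\|_I .$$

*Proof.* We may assume $\beta\ge6$, since otherwise the claim is vacuous. Put $\alpha=1/(100g)$, so that $\alpha D=6\beta$. Let $\operatorname{clip}$ denote projection onto the complex unit disc, applied entrywise.

Start with $y=\beta\sigma$ and process the rows of $I$ in order. At row $i$, set
$$a=\alpha\tanh(y),\qquad \gamma_i=\operatorname{clip}(A_ia),\qquad X=A_i^*\gamma_i,$$
where $\tanh$ acts entrywise. Then replace $y$ by $y-X_S$. Let $u=\beta^{-1}\sum_iA_i^*\gamma_i$. At the end of the process, $\sigma-u_S=y/\beta$.

*One step.* Condition on the earlier rows, and put $\nu^2=3\|a\|_2^2/w$. Clipping commutes with rotations, so $X_q=\operatorname{Re}\operatorname{clip}(Z_q(a))$. For every $q\in[n]$,
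$$|X_q|\le1,\qquad E(X_q-a_q)^2\le\nu^2,\qquad |EX_q-a_q|\le\nu^2/2.\tag{3}$$
The second bound holds because projection is nonexpansive and fixes $a_q$. For the third, use $|a_q|\le1/2$ and Lemma 1:
$$|EX_q-a_q|\le E\big(|Z_q(a)|-1\big)_+\le E\big(|Z_q(a)-a_q|-\tfrac12\big)_+\le\tfrac12E|Z_q(a)-a_q|^2 .$$

*Coordinates in $S$.* Define
$$\Phi=\sum_{x\in S}(\cosh y_x-1),\qquad P=\sum_{x\in S}\tanh^2y_x\,\cosh y_x .$$
Then $P\ge\Phi$ and $\sum_xa_x\sinh y_x=\alpha P$. Both $\tanh^2y_x$ and $\cosh y_x$ increase with $|y_x|$, so Chebyshev's sum inequality gives
$$\nu^2\sum_{x\in S}\cosh y_x\le\frac{3\alpha^2|S|}{w}P\le\alpha^2gP.\tag{4}$$
For $|X_x|\le1$, Taylor expansion gives
$$\cosh(y_x-X_x)\le\cosh y_x-X_x\sinh y_x+X_x^2\cosh y_x .$$
By (3) we have $EX_x^2\le2a_x^2+2\nu^2$. Using (3) and (4), the expected change in $\Phi$ is therefore at most
$$-\alpha P+\tfrac12\alpha^2gP+2\alpha^2P+2\alpha^2gP\ \le\ -\alpha\Phi/2 .$$
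Initially $\Phi\le ne^{2\beta}$, so at the end $E\Phi\le ne^{2\beta-\alpha D/2}=ne^{-\beta}$. Also $\|y\|_2^2\le2\Phi$. Hence, except with probability $2ne^{-\beta}$,
$$\|\sigma-u_S\|_2\le1/\beta.\tag{5}$$

*Coordinates outside $S$.* Here $a_q=0$, and $\nu^2\le\alpha^2g=\alpha/100$. By (3), at each step the conditional expectation of $e^{\pm X_q}$ is at most $1+\frac32\nu^2\le e^{0.015\alpha}$. Thus $Ee^{\pm\beta u_q}\le e^{0.09\beta}$. By Markov's inequality and a union bound, except with probability $2ne^{-\beta/8}$,
$$\|u_{S^c}\|_\infty\le1/4.\tag{6}$$

*The coefficients.* We always have $\|\gamma_i\|_2^2\le\|A_ia\|_1\le\|a\|_1\le2\alpha k$. The conditional mean of $\|\gamma_i\|_2^2$ is at most $\|a\|_2^2\le2\alpha^2k$. So $Y_i=\|\gamma_i\|_2^2/(2\alpha k)$ lies in $[0,1]$ and has conditional mean at most $\alpha$.

It follows that $E\exp(\sum_iY_i)\le e^{2\alpha D}=e^{12\beta}$. Except with probability $e^{-\beta}$, we thus have $\sum_i\|\gamma_i\|_2^2\le26\alpha k\beta$. In that case Cauchy–Schwarz gives, for all $v$,
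$$|\langle u,v\rangle|\le\beta^{-1}\sqrt{26\alpha k\beta D}\;\|v\|_I\le13\sqrt k\,\|v\|_I.\tag{7}$$

*Conclusion.* Apply Lemma 3 with $V=S$, for which $\Gamma\le g$. Except with probability $ne^{-75\beta}$, all $v$ satisfy
$$\|v_S\|_2\le\sqrt2\,\|v_S\|_I\le\sqrt2\,\big(\|v\|_I+\|v_{S^c}\|_1\big).$$
Insert this and (5)–(7) into
$$\langle\sigma,v\rangle=\langle u,v\rangle-\langle u_{S^c},v_{S^c}\rangle+\langle\sigma-u_S,v_S\rangle ,$$
and use $\sqrt2/\beta\le1/4$. The four failure probabilities sum to at most $6ne^{-\beta/8}$. □

Call the union of any $2\lambda$ blocks of a bank a *half* of that bank.

**Lemma 5.** *Each bank has the following properties.*

*(a) A fixed $z$ with $\|f-z\|_2\le R$ is $R$-consistent with probability at least $1-e^{-\lambda}$.*

*(b) If $z$ and $z'$ are both $R$-consistent, then $\|z-z'\|_I\le16R$ for some half $I$.*

*(c) For fixed $S$ and $\sigma$ as in Lemma 4, its conclusion holds for all halves with probability at least $1-e^{-\lambda}$. The same is true of Lemma 3 for a fixed $V$ with $|V|\le Kk$.*

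*Proof.* (a) By Markov's inequality, each block violates its constraint with probability at most $1/64$. So $\lambda$ or more blocks do so with probability at most $16^\lambda64^{-\lambda}$.

(b) At least $2\lambda$ blocks satisfy the constraints of both vectors. Apply the triangle inequality.

(c) There are at most $16^\lambda\le e^{3\lambda}$ halves, each with $D=2\lambda p$ rows. Our choice of $p$ gives $\beta/8\ge5\lambda$ in Lemma 4. It also gives $D/(8\Gamma)\ge5\lambda$ in Lemma 3, where $\Gamma\le Kg$. Take a union bound and use $6n\le e^\lambda$. □

The next two lemmas concern a run whose guess is at least $\tau_k(f)$. After rescaling, $\tau_k(f)\le\sqrt k$. Let $S=\{x:|f_x|>1\}$. Treating the $k$ largest entries separately from the others gives
$$|S|\le2k,\qquad\|f_{S^c}\|_2^2\le2k .$$

**Lemma 6.** *With probability at least $1-2e^{-\lambda}$, the list $L$ satisfies*
$$|S\cup L|\le Kk\qquad\text{and}\qquad\sum_{x\in S\setminus L}\sqrt{|f_x|}\le Kk.\tag{8}$$

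*Proof.* For $y>0$, the derivative $\rho'(y)=2-(1+y)^{-1/2}$ is increasing and lies in $[1,2]$. Hence $\rho$ is convex and $\rho(y)\ge|y|$. Set $\sigma_x=\rho'(f_x)$ for $x\in S$.

By Lemma 5, with the stated probability $f_S$ is $\sqrt{2k}$-consistent and the conclusion of Lemma 4 holds on every half. Then $\tilde z$ exists. The vector $v=\tilde z-f_S$ satisfies $\|v\|_I\le16\sqrt{2k}\le23\sqrt k$ for some half $I$.

For $x\in S$ put
$$\Delta_x=\rho(\tilde z_x)-\rho(f_x)-\sigma_x(\tilde z_x-f_x),$$
which is nonnegative by convexity. The minimality of $\tilde z$ gives
$$\sum_{x\in S}\Delta_x+\sum_{x\notin S}\rho(\tilde z_x)\le-\langle\sigma,v\rangle\le\tfrac12\|\tilde z_{S^c}\|_1+322k .$$
Therefore
$$\sum_{x\in S}\Delta_x+\tfrac12\|\tilde z_{S^c}\|_1\le322k .$$
In particular $|L\setminus S|\le644k$, which proves the first bound.

For $x\in S\setminus L$ we have $|\tilde z_x|\le1$, so $\rho(\tilde z_x)-\sigma_x\tilde z_x\ge-1$. A direct calculation gives
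$$\sigma_xf_x-\rho(f_x)=\sqrt{1+|f_x|}+\frac1{\sqrt{1+|f_x|}}-2 .$$
Thus $\Delta_x\ge\sqrt{|f_x|}-3$, and the sum in (8) is at most $322k+6k$. □

**Lemma 7.** *Condition on a first bank for which (8) holds. With probability at least $1-(2J+2)e^{-\lambda}$, the run returns $z^0$ with $\|f-z^0\|_2\le3000\sqrt k$.*

*Proof.* The sets
$$V=S\cup L,\qquad H_j=L\cup\{x:|f_x|>\theta_j\}$$
are now fixed, and $H_j\subseteq V$. By (8), $H_J=L$ and
$$\|f-f_{H_j}\|_2^2\le2k+Kk\,\theta_j^{3/2}\le R_j^2 .$$
Apply Lemma 5 to the second bank. Except with probability $(J+2)e^{-\lambda}$, each $f_{H_j}$ is $R_j$-consistent, and the conclusion of Lemma 3 holds for $V$ on every half. These events do not involve the sets $U_j$, which is why the bank can be reused in every round. Condition on a second bank for which they hold.

We prove by downward induction that $H_j\subseteq U_j\subseteq V$. This holds for $j=J$. Suppose it holds for $j$. Then $f_{H_j}$ is an admissible choice for $z^j$, so $z^j$ exists. Moreover $z^j-f_{H_j}\in\mathbb R^V$. Lemmas 5(b) and 3 give
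$$\|f-z^j\|_2\le R_j+16\sqrt2\,R_j\le624\sqrt k\,\theta_j^{3/4}.\tag{9}$$

Let $j\ge1$. The blocks reserved for $j$ are independent of $z^j$, and $\theta_{j-1}=\theta_j^{7/8}$. By Lemma 1 and Chebyshev's inequality, a block average misses $f_x-z^j_x$ by more than $\theta_{j-1}/4$ with probability at most
$$\frac{3\cdot624^2\,k\,\theta_j^{3/2}}{wp}\cdot\frac{16}{\theta_j^{7/4}}\le\frac14\,\theta_j^{-1/4}.$$
By Lemma 2(a), the median misses with probability at most $\theta_j^{-T_j/8}\le e^{-2\lambda}$. Hence, except with probability $e^{-\lambda}$,
$$|e_x-f_x|\le\theta_{j-1}/4\quad\text{for all }x.$$
In that case $H_{j-1}\subseteq U_{j-1}$. Also, every $x\in U_{j-1}\setminus L$ has $|f_x|>\theta_{j-1}/4\ge e^2/4>1$, so $U_{j-1}\subseteq V$. This completes the induction.

Finally, (9) at $j=0$ gives the claim, since $624e^{3/2}<3000$. □

**Lemma 8.** *Let $\|f\|_2\le2^n$. The pilot $z$ uses $O((1+k/w)\ell)$ rows. With probability at least $1-e^{-\ell}$, it satisfies $\|f-z\|_2\le18000\,\tau_k(f)+2^{-n}$ before rounding. For integer $f$, the rounded pilot then satisfies $\|f-z\|_2=O(\tau_k(f))$.*

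*Proof.* Let $i^*$ be the largest index with $\varepsilon_{i^*}\ge\tau_k(f)$. By Lemmas 6 and 7, except with probability $(2n+15)(2J+4)e^{-\lambda}\le e^{-\ell}$,
$$\|f-z^{(i)}\|_2\le3000\,\varepsilon_i\quad\text{for all }i\le i^* .$$
Then $i^*$ passes the selection test, so the selected index $i'$ is at least $i^*$. Comparing $z^{(i')}$ with $z^{(i^*)}$ gives $\|f-z^{(i')}\|_2\le9000\,\varepsilon_{i^*}$. The first claim follows because $\varepsilon_{i^*}\le\max\{2\tau_k(f),2^{-n-14}\}$.

For integer $f$, rounding at most doubles the error in each coordinate. If $\tau_k(f)=0$, it recovers $f$ exactly. Otherwise $\tau_k(f)\ge1$, which absorbs the term $2^{-n}$. □

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $f\in\mathbb Z^n$ with $\|f\|_2\le2^n$ be stored in a $d\times w$ Count-min sketch with 3-wise independent hash functions. Call an integer $t\ge1$ admissible if $t+\ln n\le cd$, and put $k_t=\lfloor cdw/(t+\ln n)\rfloor$.*

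*(a) For every admissible $t$ and every $q$, the estimate computed with parameter $t$ satisfies*
$$\Pr\Big[\,|\hat f_q-f_q|>C\sqrt{\frac t{dw}}\;\tau_{k_t}(f)\Big]\le e^{-t}.\tag{10}$$
*The same holds for a Fast-AGMS sketch with pairwise independent hash functions.*

*(b) Suppose the Count-min hash functions are 4-wise independent, and let $t_0$ be admissible. Then a single estimate satisfies (10) for every integer $1\le t\le t_0$.*

*For real $f$ with $\|f\|_2\le2^n$, both parts hold with $\tau_{k_t}(f)+2^{-n}$ in place of $\tau_{k_t}(f)$.*

*Proof.* (a) We have $\ell\le3(t+\ln n)$, and hence $(1+k/w)\ell\le6cd$. For small enough $c$, the pilot fits in the first $\lfloor d/2\rfloor$ rows, and $t+2\le d/2$. Put $r=f-z$. By Lemma 8, $\|r\|_2=O(\tau_{k_t}(f))$ except with probability $e^{-t-2}$.

The remaining rows, at least $d/2$ of them, are independent of $r$. By Lemmas 1 and 2(b), except with probability $e^{-t-2}$,
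$$|\hat f_q-f_q|\le42\,\|r\|_2\sqrt{t/m}.\tag{11}$$
This proves (a).

(b) We estimate $\|r\|_2$ and then intersect confidence intervals, as in [9]. Lemma 9 below, whose proof is independent of this section, gives a nonnegative row statistic $Q_i(r)$ with mean $\|r\|_2^2$ and variance at most $4\|r\|_2^4/w$.

For each $t\le t_0$, run the algorithm of (a). Let $\hat s^2$ be the median of $t+2$ means of $Q_i(r)$ over the remaining rows. Except with probability $e^{-t-2}$,
$$\big|\hat s^2-\|r\|_2^2\big|\le48\sqrt{t/m}\,\|r\|_2^2\le\|r\|_2^2/2 ,$$
where the last step holds for small $c$.

Let $\mathcal I_t$ be the closed interval of radius $60\hat s\sqrt{t/m}$ around the estimate from (a). By (11), except with probability $3e^{-t-2}$, this interval contains $f_q$ and has length $O(\sqrt{t/m}\,\tau_{k_t}(f))$.

Take the least $t_1\le t_0$ for which $\mathcal I_{t_1}\cap\dots\cap\mathcal I_{t_0}$ is nonempty, and return the midpoint of that intersection. Now fix $t\le t_0$. Except with probability $\sum_{t'\ge t}3e^{-t'-2}\le e^{-t}$, all the intervals $\mathcal I_{t'}$ with $t\le t'\le t_0$ have the two properties above. Then $t_1\le t$, so the answer and $f_q$ both lie in $\mathcal I_t$.

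For real $f$, use the unrounded pilot in both parts. □

### 3.4 Limits for Multiplicity Queries

**Independence.** The hashing assumption for Count-min in Theorem 1(a) cannot be lowered.

**Proposition 1.** *Let $w$ be prime and $n=w^2$. There is a pairwise independent hash family with the following property. Every Count-min estimator errs by at least $1/2$, with probability at least $(1-d/w)/2$, on some query and some $f\in\{0,1\}^n$ with $\tau_w(f)=0$.*

*Proof.* Identify the domain with $\mathbb F_w^2$. Use $h(x)=a_0+a_1x_1+a_2x_2$ with independent uniform coefficients. Let $f$ and $f'$ be the indicator vectors of the lines $x_2=0$ and $x_2=1$.

In a row with $a_1\ne0$, every counter equals 1 for both vectors. So the two sketches coincide with probability at least $1-d/w$. At $q=(0,0)$ the two frequencies differ by 1. Whenever the sketches coincide, the common answer errs by at least $1/2$ on one of the vectors. □

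For $d=\Theta(\log n)$ and large $w$, this rules out (10) under pairwise independence.

**The usual estimators.** A better analysis of the median or the minimum could not give (10) at large depths.

**Proposition 2.** *Let $d$ be odd, let $k=\lceil w\ln(10d)\rceil<n$, and let the hash functions be fully random. There are a query and a nonnegative integer vector $f$, with $\|f\|_2\le2^n$ and $\tau_k(f)=0$, for which the Fast-AGMS median is wrong with probability at least $0.9$. The same holds for the Count-min minimum.*

*Proof.* Let $f_q=0$, and give $k$ other elements the frequencies $1,2,\dots,2^{k-1}$. With probability at least $1-d(1-1/w)^k\ge0.9$, the element $q$ collides with one of them in every row. A nonempty signed sum of distinct powers of two is nonzero, so every row estimate is wrong. Both estimators return one of the row estimates. □

**All linear sketches.** Take $t=\lceil\ln(3n)\rceil$ in Theorem 1 and apply a union bound. This gives the guarantee (12) below with $k=\Theta(m/\ln n)$. The channel capacity argument of Price and Woodruff [21], also used in [20], shows that this order of $k$ is the largest possible.

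**Proposition 3.** *Fix $C\ge1$. Let $n$ be sufficiently large, $m\le n$ and $1\le k\le n^{0.99}$. Suppose a random linear sketch with $m$ real counters has an estimator such that, for every real $f$ with $\|f\|_2\le2^n$, with probability at least $2/3$,*
$$\|\hat f-f\|_\infty\le C\sqrt{(\ln n)/m}\;\big(\tau_k(f)+2^{-n}\big).\tag{12}$$
*Then $k=O(m/\ln n)$, with a constant depending only on $C$.*

*Proof.* Take $k$ disjoint groups of $b=\lfloor n/k\rfloor$ elements. In each group independently, let $y$ have one entry $\pm1$, with uniform position and sign. All other entries of $y$ are zero. Let $f=y+\xi$, where $\xi$ has independent $N(0,\nu^2)$ entries and $\nu^2=m/(1024C^2n\ln n)$.

With probability at least $8/9-o(1)$, we have $\|\xi\|_2\le3\nu\sqrt n$ and $\|\xi\|_\infty\le1/4$. In that case $\|f\|_2\le2^n$, and the right side of (12) is at most $1/8$. Rounding $\hat f$ therefore recovers $y$ with probability at least $1/2$.

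Fix a sketch matrix that achieves this probability. We may replace its rows by an orthonormal basis of their span. The covariance of $y$ is at most $\mathrm{Id}/b$. Fano's inequality and the Gaussian channel capacity bound give
$$\frac k2\ln(2b)-\ln2\le\frac m2\ln\Big(1+\frac1{b\nu^2}\Big).$$
Put $\kappa=(k\ln n)/m$ and use $2b\ge n/k\ge n^{0.01}$. We obtain
$$\kappa/200\le\ln2+\tfrac12\ln(1+2048C^2\kappa),$$
which bounds $\kappa$ in terms of $C$. □

### 3.5 Summary of Comparisons

The table lists error bounds at failure probability $e^{-t}$, up to constant factors, for $t$ at most a small multiple of $d$.

| Method | Hashing | Error | Qualification |
|---|---|---|---|
| Fast-AGMS median [6] | pairwise | $\tau_{\Theta(w)}/\sqrt w$ | none |
| Fast-AGMS median [20] | fully random | $\sqrt{t/m}\,\tau_w$ | none |
| Fast-AGMS median [14] | pseudorandom generator | $\sqrt{t/m}\,\tau_w$ | the generator adds a failure term |
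| Theorem 1(a) | 3-wise for Count-min, pairwise for Fast-AGMS | $\sqrt{t/m}\,\tau_{k_t}$ | $t+\ln n\le cd$; slow decoding |

**Skewed data.** For Zipfian frequencies with parameter $a>1/2$, the tail norm $\tau_k$ is proportional to $k^{1/2-a}$, up to constants, when $k\le n/2$. For $t=O(\log n)$ and $k_t\le n/2$, our bound is therefore smaller than (1) by a factor of order $(d/\log n)^{a-1/2}$.

**CMM.** Two qualifications to [8] are relevant here. First, its variance formula for multiplicity queries is stated for pairwise independence, but the proof uses 3-wise independence. For the vector $f$ in the proof of Proposition 1, the true variance is $w-1$ and the formula gives 1.

Second, equal variances do not transfer tail bounds. One element of frequency $N$ shifts the CMM estimate by $N/(w-1)$ in every row where it avoids the query. Theorem 1 shows that the Count-min sketch does support the tail bound, with a different estimator.

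**Time costs.** An update evaluates $d$ hash functions of constant independence, as in the original sketch. The generator-based construction of [14] takes $O(d\log n)$ time per update, which can be reduced by using a longer seed.

Our pilot requires $O(n(J+2)16^\lambda)=(ne^t)^{O(1)}$ convex programs in at most $n$ variables. This number is polynomial in $n$ when $t=O(\log n)$. Once the pilot and its sketch are stored, each query in Theorem 1(a) takes $O(d)$ arithmetic operations.

## 4 Tail Estimates of the Self-join Size from Count-min Sketches

### 4.1 Our Estimation Algorithm

Write $CM_v$ for the sketch of $v$, and define
$$Q_i(v)=\frac{w\sum_jCM_v[i,j]^2-\big(\sum_jCM_v[i,j]\big)^2}{w-1}\ \ge0 .$$
This is the CMM row estimate of [8], which also appears in the work of Thorup and Zhang [23].

Compute the pilot $z$ as for a multiplicity query. In each remaining row, form
$$Q_i(f)-Q_i(z)+\|z\|_2^2 .$$
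The estimate $\hat F_2$ is the median of $t+2$ means of these values.

### 4.2 Analyses of Our Algorithm

**Lemma 9.** *With 4-wise independent hashing, for fixed $v,z\in\mathbb R^n$, the variable $Q_i(v)-Q_i(z)$ has mean $\|v\|_2^2-\|z\|_2^2$ and variance at most*
$$\frac4w\,\|v-z\|_2^2\,\big(\|v\|_2+\|z\|_2\big)^2 .$$

*Proof.* Put $M=vv^{T}-zz^{T}$ and $\eta_{xy}=(w\mathbf 1[h_i(x)=h_i(y)]-1)/(w-1)$. Then
$$Q_i(v)-Q_i(z)=\operatorname{tr}M+2\sum_{x<y}M_{xy}\eta_{xy}.$$
Each $\eta_{xy}$ with $x<y$ has mean zero and variance $1/(w-1)$. Distinct pairs are uncorrelated. Indeed, some element belongs to only one of the two pairs, and its hash value is uniform given the other hash values involved.

The variance is therefore at most $2\|M\|_F^2/(w-1)\le4\|M\|_F^2/w$. Finally, $M=v(v-z)^T+(v-z)z^T$, so $\|M\|_F\le\|v-z\|_2(\|v\|_2+\|z\|_2)$. □

**Theorem 2.** *Let $f\in\mathbb Z^n$ with $\|f\|_2\le2^n$ be stored in a $d\times w$ Count-min sketch with 4-wise independent hash functions. For every integer $t\ge1$ with $t+\ln n\le cd$, with probability at least $1-e^{-t}$,*
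$$|\hat F_2-F_2|=O\Big(\sqrt{\frac t{dw}}\;\|f\|_2\;\tau_{k_t}(f)\Big).$$

*Proof.* By Lemma 8, except with probability $e^{-t-2}$, we have $\|f-z\|_2=O(\tau_{k_t}(f))$ and hence $\|z\|_2=O(\|f\|_2)$. Condition on such a pilot. By Lemma 9, the remaining rows give independent estimates with mean $F_2$ and variance $O(\|f\|_2^2\,\tau_{k_t}(f)^2/w)$. Apply Lemma 2(b). □

## 5 Related Work

**Estimators for Count-min and Fast-AGMS.** The closest results are those of Minton and Price [20] and Kacham et al. [14], compared with ours in Section 3.5. Larsen, Pagh and Tětek [15] sharpen the variance bound for the median of three rows. Ting [24] learns the distribution of collision noise from the other counters and uses it in likelihood-based estimators. Joint decoding of many frequencies appears in the least squares method of Lee et al. [16], for a given set of elements, and in Counter Braids [18], for exact recovery.

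**Subtracting frequent elements.** Estimating the frequent elements first and then working with the residual is an established technique. For join sizes, see the skimmed sketches of Ganguly, Garofalakis and Rastogi [10] and the work of Ganguly, Kesh and Saha [11]. The last step of both our estimators follows this idea. The new ingredient is Lemma 8, which removes order $dw/\log n$ elements from a sketch of width $w$ under constant independence.

**Sparse recovery.** Gilbert, Li, Porat and Strauss [12] obtain Euclidean tail guarantees by refining a residual with fresh measurements, using a matrix designed for that purpose. Our refinement step has the same outline, but must use rows of a prescribed width.

The certificate in Lemma 4 is a variant of the golfing scheme of Gross [13]. Candès and Plan [5] applied that scheme to sparse vectors, and Bigot, Boyer and Weiss [3] to blocks of measurements, under coherence assumptions. We use clipped counters and a hyperbolic cosine potential, a tool familiar from Spencer's balancing games [22]. Bounding the gaps $\Delta_x$ through a certificate is the Bregman distance argument of Burger and Osher [4].

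**Robust estimation.** Requiring agreement on a majority of blocks follows the median-of-means approach to regression; see Lugosi and Mendelson [19]. The choice among guesses is Lepski's method [17]. The interval construction in Theorem 1(b) is due to Devroye, Lerasle, Lugosi and Oliveira [9].

## 6 Conclusions and Future Work

Once a Count-min sketch has sufficient logarithmic depth, further rows let an estimator discount more frequent elements, at the same rate per counter as further columns. Three-wise independence suffices for this, and pairwise independence does not. With 4-wise independence, the same pilot also improves self-join size estimates.

We leave three questions open. Can the pilot be computed in time close to $nd$? What accuracy does constant independence allow when $d$ is much smaller than $\log n$? And what is the largest possible $k$ when $t$ is much smaller than $\log n$, a range that Proposition 3 does not cover?
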